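# Fisher information and second-order efficient estimation of residual variance in equally spaced nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the second-order term of the local minimax mean squared error for the error variance in nonparametric regression. The design is equally spaced on the unit interval, the errors are independent with a common unknown distribution and a finite fourth moment, and the mean is bounded and lies in a Sobolev ball of known integer order $r$ and known radius. Near any error distribution $F$, the minimax excess of the mean squared error over $var(\epsilon^2)/n$ is asymptotic to $C\{nI(F)\}^{-8r/(4r+1)}$, where $I(F)$ is the Fisher information for location. It is of smaller order when $I(F)=\infty$. One estimator attains this bound for all $F$. The constant $C$ depends only on the ball. We characterize it through normal means problems and evaluate it to within a factor of $1.25$. When $var(\epsilon^2)>0$, quadratic estimators cannot beat the same expression with $1/\sigma^2$ in place of $I(F)$, so they are second-order inefficient unless the errors are normal.

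*Some key words:* Adaptive estimation; Fisher information; Local minimax risk; Nonparametric regression; Quadratic forms; Residual variance; Second-order efficiency.

## 1. Introduction

We study the regression model

$$y_i=g(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad 1\le i\le n. \tag{1}$$

The mean function $g$ is unknown. The errors are independent draws from an unknown distribution $F$ with mean zero, variance $\sigma^2$ and finite fourth moment. If the errors could be observed, their mean square would estimate $\sigma^2$ with mean squared error (MSE) $var(\epsilon^2)/n$. We therefore judge an estimator by its excess risk

$$\Delta_n(\hat\sigma^2;g,F)=E(\hat\sigma^2-\sigma^2)^2-n^{-1}var(\epsilon^2).$$

One line of work removes the mean by differencing. The estimators of Rice (1984), Gasser, Sroka and Jennen-Steinmetz (1986) and Hall, Kay and Titterington (1990) use differences of a fixed order and have excess risk of order $n^{-1}$ (Dette, Munk and Wagner 1998). Tong and Wang (2005) regressed mean squared lagged differences on squared lags. For $g$ with a bounded second derivative, their Theorem 2 and the optimal bandwidth give

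$$\Delta_n=\tfrac{9}{28}\{7\sigma^4var(\epsilon^2)\}^{1/2}n^{-3/2}+o(n^{-3/2}). \tag{2}$$

Tong, Ma and Wang (2013) identified $var(\epsilon^2)/n$ as the semiparametric efficiency bound. Wang and Yu (2017) and Dai, Tong and Zhu (2017) refined the method.

A second line of work uses residuals from a smoother. Buckley, Eagleson and Silverman (1988) derived the minimax estimator in a class of nonnegative quadratic forms. For $g$ with $r$ derivatives, Hall and Marron (1990) obtained excess risk of order $n^{-8r/(4r+1)}$, which is the optimal order and equals $n^{-16/9}$ for $r=2$. For normal errors, Golubev and Krymova (2017) chose the smoothing parameter from the data at a logarithmic cost. Work on random designs, such as Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026), concerns the different question of first-order rates for rough means.

Once their tuning parameters are fixed, the estimators in both lines are quadratic forms in $\mathbf y=(y_1,\ldots,y_n)^T$. Their MSE depends on $F$ only through four moments. We show that the best possible second-order term depends instead on the Fisher information $I(F)$. For bounded $g$ with $\int_0^1(g'')^2\le L^2$ and $L$ known, the local minimax excess risk at $F$ is

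$$C_*L^{4/9}\{nI(F)\}^{-16/9}+o(n^{-16/9}),\qquad 0.48<C_*<0.61, \tag{3}$$

where $C_*$ is a universal constant. The lower bound covers all estimators. The upper bound needs no knowledge of $F$, not even that it has a density. Formula (3) improves on the order in (2). For every non-normal $F$ with $var(\epsilon^2)>0$, it also improves on the worst-case second-order term of every quadratic estimator, including that of Hall and Marron.

Several of our tools are borrowed. Exact second-order minimax theory was developed for other semiparametric models by Golubev and Härdle (2002) and Dalalyan, Golubev and Tsybakov (2006). Estimated scores go back to Stone (1975) and Bickel (1982). The role of Fisher information in estimating the curve itself is known from Efromovich (1996) and Grama and Nussbaum (2002). We treat a quadratic functional as in Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Our lower bound uses the random signs of Ingster and Suslina (2003) and the integration by parts behind the van Trees inequality (Gill and Levit 1995).

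Section 2 gives the estimator and the matching bounds, Section 3 compares it with quadratic estimators, and Section 4 concludes. Proofs are in the appendices.

## 2. Main results

Fix an integer $r\ge1$ and a number $L>0$. For $M\ge1$, let $\mathcal G_M$ be the set of $g$ on $[0,1]$ with $g^{(r-1)}$ absolutely continuous and $\int_0^1(g^{(r)})^2\le ML^2$. Put

$$\gamma=8r/(4r+1),\qquad \kappa=2^{\gamma/2}L^{4/(4r+1)}.$$

The Fisher information is $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. We set $\infty^{-\gamma}=0$. By Huber (1981, Theorem 4.2),

$$I(F)=\sup_\psi\ \{E\psi'(\epsilon)\}^2/E\psi(\epsilon)^2, \tag{4}$$

the supremum being over compactly supported $C^1$ functions with $E\psi(\epsilon)^2>0$.

### 2·1. *Motivation*

Divide $[0,1]$ into $B$ equal blocks and fit a polynomial of degree $r-1$ in each. The residual variance is biased by the energy of $g$ that the polynomials miss, which is a sum of squared regression coefficients. Least squares estimates each coefficient with variance $\sigma^2/n$, whereas the score of $F$ gives variance $1/\{nI(F)\}$. We therefore use least squares for the residual variance and scores for its bias.

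We need the eigenvalue problem $(-1)^re^{(2r)}=\lambda e$ on $[0,1]$, with $e^{(r)},\ldots,e^{(2r-1)}$ vanishing at both ends. The following facts are classical (Naimark 1967). The positive eigenvalues $\lambda_1\le\lambda_2\le\cdots$ satisfy $\lambda_k\sim(\pi k)^{2r}$. Their eigenfunctions $e_k$ are smooth and form an orthonormal basis for the orthogonal complement of the polynomials of degree less than $r$.

The functions $\tilde e_k=\lambda_k^{-1/2}e_k^{(r)}$ are then orthonormal. Their derivatives of orders $0,\ldots,r-1$ vanish at both ends, and $\tilde e_k^{(r)}=(-1)^r\lambda_k^{1/2}e_k$.

On block $b$, the interval $((b-1)/B,b/B]$, put $e_{bk}(x)=B^{1/2}e_k(Bx-b+1)$, and let $e_{bk}$ vanish elsewhere. Define $\tilde e_{bk}$ likewise. Write $\int_b$ for integration over the block. Integration by parts and Bessel's inequality give

$$\sum_k\lambda_k\Big(\int_b f e_{bk}\Big)^2\le B^{-2r}\int_b(f^{(r)})^2. \tag{5}$$

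Let $\theta_{bk}=\int ge_{bk}$, so that the missed energy is $\sum_{b,k}\theta_{bk}^2$. If each coefficient is estimated with variance $v/n$, then $\sum_b\theta_{bk}^2$ can be estimated with variance about $2Bv^2/n^2$. Define

$$K=\{L^4n^2/(2v^2)\}^{1/(4r+1)},\qquad \rho=L^2K^{-2r},\qquad\text{so that}\quad \rho^2=2Kv^2/n^2=\kappa(v/n)^\gamma. \tag{6}$$

With $B\approx hK$, the numbers $\mu_k=\rho^{-1}\sum_b\theta_{bk}^2$ are in effect observed with variance $h$. This suggests the problem of estimating $T(\mu)=\sum_{k\le J}\mu_k$ from

$$Y\sim N(\mu,h\mathbf I_J),\qquad \mu\in\Theta=\Big\{\mu\in[0,\infty)^J:\ h^{2r}\sum_k\lambda_k\mu_k\le1\Big\}. \tag{7}$$

Let $A(h,J)$ be the minimax MSE in (7), and define

$$A_r=\limsup_{h\to0}\ \sup_JA(h,J).$$

To bound this constant, put

$$t_r=\Big\{\frac{(2r+1)(4r+1)}{8r\pi^{4r}}\Big\}^{1/(4r+1)},\qquad a_r=\frac{2rt_r}{2r+1},\qquad c_r=(\pi t_r)^{-2r}.$$

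The following affine rule has weights of the form found by Donoho and Nussbaum (1990):

$$\phi_{\rm aff}(Y)=c_r/2+\sum_{k\le J}w_kY_k,\qquad w_k=(1-c_rh^{2r}\lambda_k)_+. \tag{8}$$

**Proposition 1.** *For every $r\ge1$, $\ 0.8\,a_r\le A_r\le a_r$.*

### 2·2. *Methodology*

The tuning parameters are an integer $\nu\ge1$, the numbers $h$ and $J$, and a function $\phi:\mathbb R^J\to\mathbb R$ with bounded first and second derivatives. Let $\ell=\lceil(\log n)^2\rceil$ and $G=\lceil\ell^{1/(3r)}\rceil$. For the finitely many $n$ at which the steps below are not defined, the estimate is zero.

*Step 1: a pilot sample.* For $j=0,\ldots,G-1$, take the first $\ell^2$ design points to the right of the node $j/G$. Split their responses into $\ell$ groups of size $\ell$, and let $\hat g_j$ be the median of the group means. The pilot sample has size $n_1=G\ell^2$. Let $S$ index the other $n'=n-n_1$ observations.

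*Step 2: a score.* Let $\psi_1=\arctan$. Choose a countable set of smooth compactly supported functions that is dense among compactly supported $C^1$ functions in the norm $\sup|\psi|+\sup|\psi'|$. Let $\psi_2,\psi_3,\ldots$ list each of its members infinitely often. Define

$$I_\nu(F)=\max_{j\le\nu}\frac{\{E\psi_j'(\epsilon)\}^2}{var\{\psi_j(\epsilon)\}+1/j}. \tag{9}$$

This is weakly continuous in $F$ and nondecreasing in $\nu$, and $\lim_\nu I_\nu(F)\ge I(F)$ by (4).

Evaluate (9) at the empirical distribution of the $\ell^2$ residuals $y_i-\hat g_0$ at the first node, and call the result $1/v$. Let $\hat\jmath$ be the maximizing index, let $\psi=\psi_{\hat\jmath}$, and let $\hat a$ be the empirical mean of $\psi'$. If $1/v<\{8(1+\nu)^2\}^{-1}$, the estimate is zero. Otherwise compute $K$ and $\rho$ from (6) and put $B=\lceil hK\rceil$.

*Step 3: the residual variance.* Regress $y_i$, $i\in S$, on a separate polynomial of degree less than $r$ in each block. Let $Q$ be the residual sum of squares divided by $n'-rB$.

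*Step 4: the correction.* Let $p_b$ be the polynomial of degree less than $r$ that interpolates $\hat g_j$ at the $r$ nodes nearest the midpoint of block $b$. For $i\in S$ with $x_i$ in that block, put

$$\xi_i=\big[\psi\{y_i-p_b(x_i)\}+\hat\jmath^{-1/2}\eta_i\big]/\hat a,$$

where the $\eta_i$ are independent random signs. For $s=1,\ldots,\ell$, let $S_{bs}$ consist of those $i\in S$ in block $b$ with $i\equiv s \pmod \ell$. Write $\mathbf e_b=(e_{b1},\ldots,e_{bJ})^T$, and let $\circ$ denote the coordinatewise product. Define

$$Z_{bs}=\frac\ell n\sum_{i\in S_{bs}}\mathbf e_b(x_i)\xi_i,\qquad W=\frac1{\rho\,\ell(\ell-1)}\sum_{b=1}^B\sum_{s\ne t}Z_{bs}\circ Z_{bt}.$$

Our estimator is

$$\hat\sigma^2=Q-\rho\,\phi(W). \tag{10}$$

Averaging (10) over the signs $\eta_i$ removes the randomization and cannot increase the MSE.

### 2·3. *Asymptotic results*

Let $F$ have mean zero and a finite fourth moment. Call a sequence $(g_n,F_n)$ *local to $F$* if the $g_n$ are uniformly bounded, and the $F_n$ have mean zero and bounded fourth moments and converge weakly to $F$. A fixed pair $(g,F)$ with $g$ bounded is one example.

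**Theorem 1.** *The tuning parameters in (10) can be chosen as functions of $n$, $r$ and $L$ alone so that either of the following holds, simultaneously for all $F$ and all sequences local to $F$.*

*(a) If $g_n\in\mathcal G_1$, then*

$$\limsup_{n\to\infty}n^\gamma\Delta_n(\hat\sigma^2;g_n,F_n)\le A_r\,\kappa\,I(F)^{-\gamma}.$$

*(b) With $\phi=\phi_{\rm aff}$, if $g_n\in\mathcal G_M$ for some $M\ge1$, then*

$$\limsup_{n\to\infty}n^\gamma\Delta_n(\hat\sigma^2;g_n,F_n)\le a_r\Big\{1+\frac{4M(M-1)}{4r+1}\Big\}\kappa\,I(F)^{-\gamma}.$$

Part (b) does not need a correct radius. With $r=2$ it applies to every $g$ and $F$ covered by Theorem 2 of Tong and Wang (2005). It replaces (2) by an upper bound of order $n^{-16/9}$, and by $o(n^{-16/9})$ if $I(F)=\infty$. The next theorem shows that part (a) cannot be improved at any $F$.

**Theorem 2.** *Let $F$ have mean zero and a finite fourth moment. For any sequence of estimators $\tilde\sigma^2$, there is a sequence local to $F$ with $g_n\in\mathcal G_1$ and*

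$$\liminf_{n\to\infty}n^\gamma\Delta_n(\tilde\sigma^2;g_n,F_n)\ge A_r\,\kappa\,I(F)^{-\gamma}.$$

*If $A_r$ is replaced by a certain positive constant depending only on $r$, the $g_n$ can also be taken to satisfy $|g_n^{(r)}|\le L$ almost everywhere.*

Since $a_2\approx0.3244$, Proposition 1 and Theorems 1 and 2 give (3) with $C_*=2^{8/9}A_2$.

### 2·4. *The choice of the tuning parameters*

Let $\mathcal P_\nu$ be the set of $(g,F)$ with $g\in\mathcal G_\nu$, $\sup|g|\le\nu$ and $E\epsilon^4\le\nu$. Put $C_\nu=\nu\max_{j\le\nu}\sup|\psi_j'|^2$. Let $R_M(\phi)$ be the maximum MSE of $\phi(Y)$ in (7) when $\Theta$ is replaced by $M\Theta$.

**Proposition 2.** *Fix $\nu,h,J$ and $\phi$. Uniformly over $1\le M\le\nu$ and $(g,F)\in\mathcal P_\nu$ with $g\in\mathcal G_M$,*

$$n^\gamma\Delta_n(\hat\sigma^2;g,F)\le\kappa I_\nu(F)^{-\gamma}\Big\{R_M(\phi)^{1/2}+\frac{\nu}{h^{2r}\lambda_{J+1}}+C_\nu(r\nu h)^{1/2}\Big\}^2+o(1). \tag{11}$$

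The second term in braces comes from the omitted frequencies, and the third from the polynomial fit. One should thus take $h$ small, then $J$ large, and then $\phi$ nearly minimax in (7). Theorem 1 follows by letting $\nu$ grow slowly with $n$.

## 3. Comparisons with other estimators

The following bound applies to the quadratic estimators of Section 1 with any nonrandom tuning, even tuning that depends on $F$.

**Theorem 3.** *Let $F$ have mean zero and $0<var(\epsilon^2)<\infty$. Let $\tilde\sigma^2=\mathbf y^T\mathbf D\mathbf y+c$, where $\mathbf D$ and $c$ are nonrandom, may depend on $n$, and $tr(\mathbf D)=1$. Then*

$$\liminf_{n\to\infty}\ n^\gamma\sup_{g\in\mathcal G_1,\ |g|\le1}\Delta_n(\tilde\sigma^2;g,F)\ge a_r\,\kappa\,\sigma^{2\gamma}.$$

By Theorem 1, the worst-case excess risk of our estimator over this class is asymptotically at most $\{\sigma^2I(F)\}^{-\gamma}$ times that of any such quadratic estimator. This holds already with the explicit rule (8). As is well known, $\sigma^2I(F)\ge1$, with equality only for normal $F$. Table 1 gives some values.

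Table 1: *Asymptotic upper bound on the ratio of worst-case excess risks, $r=2$.*

| Errors | Normal | Logistic | $t_5$ | Laplace | Uniform |
|---|---|---|---|---|---|
| $\sigma^2I(F)$ | $1$ | $\pi^2/9$ | $5/4$ | $2$ | $\infty$ |
| $\{\sigma^2I(F)\}^{-16/9}$ | 1 | 0.85 | 0.67 | 0.29 | 0 |

## 4. Conclusion

In model (1), the first-order risk for $\sigma^2$ is determined by moments of the errors, and the second-order risk by their Fisher information. Not knowing the error distribution costs nothing at second order in the local minimax sense of Theorems 1 and 2.

The exact constant requires a known Sobolev ball. Under a bound on $\sup|g^{(r)}|$, we obtain the second-order term only up to a factor depending on $r$. We have no closed form for $A_r$. The results are asymptotic, the growth of $\nu$ is not explicit, and we make no claim about small samples.

## Appendix 1

### *Proof of Proposition 1*

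Since $\lambda_k\sim(\pi k)^{2r}$, Riemann sums give, as $h\to0$,

$$h\sum_kw_k\to a_r,\qquad h\sum_kw_k^2\to\frac{4ra_r}{4r+1},\qquad h\sum_kw_k(1-w_k)\to\frac{a_r}{4r+1}.$$

Also $c_r^2=4a_r/(4r+1)$. Because $0\le1-w_k\le c_rh^{2r}\lambda_k$, the absolute bias of (8) on $M\Theta$ is at most $c_r(M-1/2)$. Hence, uniformly in $J$ and $M\ge1$,

$$R_M(\phi_{\rm aff})\le c_r^2(M-\tfrac12)^2+h\sum_kw_k^2=a_r\Big\{1+\frac{4M(M-1)}{4r+1}\Big\}+o(1). \tag{12}$$

Taking $M=1$ gives $A_r\le a_r$.

For the lower bound we use a hardest one-dimensional subfamily, as in Donoho and Liu (1991). Take $J$ large enough to include all positive $w_k$. Put $\mu_k^*=c_rw_k/\sum_lw_l(1-w_l)$, which defines a point of $\Theta$. Write $T_*=T(\mu^*)$ and $D_*^2=|\mu^*|^2/h$. Then $T_*\to(4r+1)c_r$ and $D_*^2\to16r$, so

$$T_*^2/(D_*^2+4)\to a_r. \tag{13}$$

On the segment from $0$ to $\mu^*$, sufficiency reduces (7) to estimating $T_*/D_*$ times a normal mean. The variance is one and the mean lies in $[0,D_*]$. The minimax affine risk is the left side of (13). For a bounded normal mean, the minimax risk is at least $0.8$ times the minimax affine risk (Donoho, Liu and MacGibbon 1990). Thus $A_r\ge0.8a_r$. ∎

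## Appendix 2

### *Proofs of Proposition 2 and Theorem 1*

Until the last subsection, $\nu,h,J$ and $\phi$ are fixed, and all bounds are uniform over $\mathcal P_\nu$. The letter $C$ denotes a constant, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

#### 1. *The pilot sample*

Put $u=g-p_b$ on block $b$, and let $m(z)=E\psi(\epsilon+z)/\hat a$, with $\psi$ and $\hat a$ held fixed.

**Lemma 1.** *There is an event $\mathcal E$, determined by the pilot sample, such that $pr(\mathcal E^c)=O(n^{-p})$ for every $p$ and the following hold uniformly on $\mathcal E$.*

*(a) $u^{(j)}=o(1)$ on every block, for $0\le j<r$.*

*(b) $1/v=I_\nu(F)+o(1)$, and $v$ and $|\hat a|$ are bounded away from zero and infinity.*

*(c) $m'\{u(x)\}=1+o(1)$ and, given the pilot sample, $var(\xi_i)=v\{1+o(1)\}$.*

*Proof.* By Chebyshev's inequality, a group mean of errors exceeds $\ell^{-1/3}$ in absolute value with probability at most $1/4$ for large $n$. By Hoeffding's inequality, the median of $\ell$ such means does so with probability at most $e^{-\ell/8}$.

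Let $\mathcal E$ require that none of the $G$ medians does so. Let it also require that, for $j\le\nu$, the averages of $\psi_j(\epsilon_i)$, $\psi_j(\epsilon_i)^2$ and $\psi_j'(\epsilon_i)$ at the first node are within $\ell^{-1/3}$ of their expectations. A second use of Hoeffding's inequality gives the probability bound.

On $\mathcal P_\nu$ we have $\int(g')^2\le C$, so $g$ varies by $O(\ell n^{-1/2})$ over the pilot points at a node. Hence $|\hat g_j-g(j/G)|\le2\ell^{-1/3}$ on $\mathcal E$. The residuals at the first node therefore differ from the errors by $o(1)$. It follows that the empirical moments in Step 2 are uniformly consistent.

Since $E\psi_1'(\epsilon)\ge(1+\sigma^2)^{-1}$, we have $I_\nu(F)\ge\{4(1+\nu)^2\}^{-1}$. Thus Step 2 does not return zero for large $n$. Also $1/v\le C_\nu$ and $\hat a^2\ge1/(\nu v)$. This proves (b).

A block and its $r$ interpolation nodes lie in an interval of length $C/G$. Taylor's formula and Lagrange's formula on that interval give

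$$|u^{(j)}|\le C(G^j\ell^{-1/3}+G^{j-r+1/2})=o(1),\qquad j<r.$$

This proves (a). Part (c) follows from (a) and the consistency of the empirical moments. ∎

On $\mathcal E^c$ we have $|\hat\sigma^2|\le n^C(1+\sum_{i\in S}y_i^2)$, and these $y_i$ are independent of $\mathcal E$. So $\mathcal E^c$ contributes $o(n^{-2})$ to the MSE.

We now condition on a pilot sample in $\mathcal E$. The $\xi_i$ are then independent and uniformly bounded. With $\omega=\ell n_1B/n$,

$$B\asymp n^{2/(4r+1)},\qquad \rho\asymp B^{-2r}\asymp B^{1/2}/n,\qquad \omega^2=o(\rho). \tag{14}$$

At most $n_1$ design points are missing from a block. Hence, for absolutely continuous $f$,

$$\Big|\frac\ell n\sum_{i\in S_{bs}}f(x_i)-\int_bf\Big|\le\frac{C\omega}B\Big(\sup_b|f|+\int_b|f'|\Big). \tag{15}$$

Averaging over $s$ gives the same bound for $n^{-1}$ times the sum over the whole block.

#### 2. *The residual variance*

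Let $U=\sum_{i\in S}(\epsilon_i^2-\sigma^2)/n'$.

**Lemma 2.** *We have $Q-\sigma^2=U+\beta+R_0$, where $\beta$ is nonrandom and*

$$\beta=\sum_b\sum_{k\ge1}\theta_{bk}^2+o(\rho),\qquad E(UR_0)=0,\qquad \|R_0\|\le\rho\{C_\nu(r\nu h)^{1/2}+o(1)\}.$$

*Proof.* Restrict all vectors to $S$. Write $Q=\mathbf y^T\mathbf D\mathbf y$ with $\mathbf D=(d_{ij})=(\mathbf I-\mathbf P)/(n'-rB)$, where $\mathbf P$ is the least squares projection. Take $\beta=\mathbf g^T\mathbf D\mathbf g$, where $\mathbf g$ is the vector of means.

By (15), an $L^2$-orthonormal polynomial basis of a block has empirical Gram matrix $\mathbf I+O(\omega)$. Hence the diagonal entries of $\mathbf P$ are $O(B/n)$, and $d_{ii}-1/n'=O(B/n^2)$.

Let $f$ be $g$ minus its blockwise $L^2$ projection on the polynomials of degree less than $r$. Put $L_b^2=\int_b(g^{(r)})^2$. Taylor's formula gives $\sup_b|f|+\int_b|f'|\le CB^{1/2-r}L_b$. By (15), the empirical mean square of $f$ on block $b$ is $\int_bf^2+O(\omega B^{-2r}L_b^2)$. Its empirical inner products with the polynomial basis are $O(\omega B^{-r}L_b)$. Since $\int f^2=\sum_{b,k}\theta_{bk}^2$, summing over blocks gives the formula for $\beta$. In particular $\beta=O(\rho)$ by (5).

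The remainder is

$$R_0=\sum_i(d_{ii}-1/n')(\epsilon_i^2-\sigma^2)+\sum_{i\ne j}d_{ij}\epsilon_i\epsilon_j+2\mathbf g^T\mathbf D\boldsymbol\epsilon.$$

Each term is uncorrelated with $U$. For the first and third this uses $tr(\mathbf D)=1$ and $\mathbf D\mathbf 1=0$. Those two terms have norms $O(Bn^{-3/2})$ and $O\{(\rho/n)^{1/2}\}$, both $o(\rho)$. The second has variance at most

$$2\sigma^4rB/(n'-rB)^2=\rho^2\{rh\sigma^4/v^2+o(1)\}.$$

Finally, $\sigma^4\le\nu$ and $1/v\le C_\nu$. ∎

#### 3. *The correction*

For a function $\chi$, write

$$\chi_{bs}=\frac\ell n\sum_{i\in S_{bs}}\mathbf e_b(x_i)\chi\{u(x_i)\}.$$

In this notation $EZ_{bs}=m_{bs}$. Let $\theta_b=(\theta_{b1},\ldots,\theta_{bJ})^T$.

**Lemma 3.** *If $\chi$ and its first $r$ derivatives are uniformly bounded, then $\sum_b\max_s|\chi_{bs}|^2=O(\rho)$. Moreover, $\sum_b\max_s|m_{bs}-\theta_b|^2=o(\rho)$.*

*Proof.* By (15), $\chi_{bs}$ differs from $\int_b\mathbf e_b\chi(u)$ by $O(\omega B^{-1/2})$. The squares of these errors sum to $O(\omega^2)=o(\rho)$.

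By the chain rule and Lemma 1(a), $\{\chi(u)\}^{(r)}=\chi'(u)g^{(r)}+o(1)$ uniformly. The first claim follows from (5).

For the second, note that $\theta_b=\int_b\mathbf e_bu$, because the $e_{bk}$ are orthogonal to $p_b$. Apply (5) to $m(u)-u$. Its $r$th derivative is $\{m'(u)-1\}g^{(r)}+o(1)$, which tends to zero in $L^2$ by Lemma 1(c). ∎

Put $\mu_k=\rho^{-1}\sum_b\theta_{bk}^2$. If $g\in\mathcal G_M$, then (5) and $B\ge hK$ give

$$h^{2r}\sum_{k\ge1}\lambda_k\mu_k\le M. \tag{16}$$

So $\mu=(\mu_1,\ldots,\mu_J)^T$ belongs to $M\Theta$.

**Lemma 4.** *We have $E\{\phi(W)-T(\mu)\}^2\le R_M(\phi)+o(1)$.*

*Proof.* Let $\zeta_{bs}=Z_{bs}-m_{bs}$. These vectors are independent. By Lemma 1(c), (15) and Hoeffding's inequality,

$$cov(\zeta_{bs})=(\ell v/n)\{\mathbf I_J+o(1)\},\qquad E|\zeta_{bs}|^4\le C(\ell/n)^2.$$

Expand $W$ in the $\zeta_{bs}$. By Lemma 3, the constant term is $\mu+o(1)$ and the linear term has second moment $O\{(n\rho)^{-1}\}=o(1)$. The quadratic term is a sum of independent centred vectors

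$$V_b=\{\rho\,\ell(\ell-1)\}^{-1}\sum_{s\ne t}\zeta_{bs}\circ\zeta_{bt}.$$

By (6) and (14),

$$\sum_bcov(V_b)=\frac{2Bv^2}{n^2\rho^2}\{\mathbf I_J+o(1)\}\to h\mathbf I_J,\qquad \sum_bE|V_b|^4\le\frac{CB\ell^4}{(n\rho)^4}=O(\ell^4/B)\to0.$$

Lyapunov's theorem shows that $W-\mu$ converges in distribution to $N(0,h\mathbf I_J)$, and its second moments also converge. This holds along every sequence of parameters and pilot samples under consideration. Since $\phi$ is Lipschitz and $\mu$ stays in the compact set $\nu\Theta$, a subsequence argument proves the claim. ∎

The covariance between $U$ and the correction needs a separate argument, because the Cauchy–Schwarz bound is too large.

**Lemma 5.** *We have $E\{U\phi(W)\}=o(\rho)$.*

*Proof.* For $i\in S_{bs}$, the vector $W$ is affine in $\xi_i$:

$$W=W^{(i)}+(\xi_i-E\xi_i)\Gamma_i,\qquad \Gamma_i=\frac2{n\rho}\,\mathbf e_b(x_i)\circ\bar Z_{bs},\qquad \bar Z_{bs}=\frac1{\ell-1}\sum_{t\ne s}Z_{bt}.$$

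Both $W^{(i)}$ and $\Gamma_i$ are independent of $(\epsilon_i,\eta_i)$. By Lemma 3 and (14),

$$\sum_b\max_sE|\bar Z_{bs}|^2\le C(B/n+\rho)=O(n\rho^2). \tag{17}$$

Each block has $O(n/B)$ points and $|\mathbf e_b|^2\le CB$. Hence $\sum_iE|\Gamma_i|^2=O(1)$.

Let $\chi(z)=E\{(\epsilon^2-\sigma^2)\psi(\epsilon+z)\}/\hat a$, which satisfies the condition of Lemma 3. Expand $\phi$ about $W^{(i)}$, and then replace $\nabla\phi(W^{(i)})$ by $\nabla\phi(W)$. Since $\xi_i$ and the second derivatives of $\phi$ are bounded,

$$E\{(\epsilon_i^2-\sigma^2)\phi(W)\}=\chi\{u(x_i)\}E\{\nabla\phi(W)^T\Gamma_i\}+O(E|\Gamma_i|^2).$$

Summing over $i$ gives

$$n'|E\{U\phi(W)\}|\le\frac C{\rho\ell}\sum_{b,s}|\chi_{bs}|\,E|\bar Z_{bs}|+C.$$

By the Cauchy–Schwarz inequality, Lemma 3 and (17), the right side is $O\{(n\rho)^{1/2}\}$. This is $o(n\rho)$, because $n\rho\to\infty$. ∎

#### 4. *Proof of* (11)

We have $\hat\sigma^2-\sigma^2=U+R$, where $R=R_0+\beta-\rho\phi(W)$. First,

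$$EU^2=var(\epsilon^2)/n+O(n_1/n^2)=var(\epsilon^2)/n+o(\rho^2).$$

Second, $E(UR)=o(\rho^2)$ by Lemmas 2 and 5. Third, (16) gives $\sum_{k>J}\mu_k\le\nu/(h^{2r}\lambda_{J+1})$. So by Lemmas 2 and 4, $\|R\|/\rho$ is at most the expression in braces in (11), plus $o(1)$. Finally, $n^\gamma\rho^2=\kappa I_\nu(F)^{-\gamma}+o(1)$ by (6) and Lemma 1(b). Averaging over the pilot sample proves (11). ∎

#### 5. *Proof of Theorem 1*

Nearly minimax rules in (7) can be taken to have bounded derivatives. Indeed, truncate any rule to the range of $T$, and convolve it with a centred normal density of variance $\delta$. By Jensen's inequality, the new risk is at most that of the truncated rule at noise variance $h+\delta$. The latter converges uniformly to its risk at variance $h$ as $\delta\to0$, because the distributions converge in total variation.

For (a), fix $\nu$ and take $M=1$. Choose $h$, then $J$, then $\phi$, so that the squared expression in braces in (11) is at most $A_r+1/\nu$. Choose increasing integers $n_\nu$ such that the $o(1)$ term is at most $1/\nu$ for $n\ge n_\nu$. Use the $\nu$th choice when $n_\nu\le n<n_{\nu+1}$, and call this index $\nu(n)$.

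A sequence local to $F$ with $g_n\in\mathcal G_1$ eventually lies in $\mathcal P_{\nu(n)}$. For each fixed $\nu$,

$$\liminf_nI_{\nu(n)}(F_n)\ge\lim_nI_\nu(F_n)=I_\nu(F).$$

Letting $\nu\to\infty$ shows that the left side is at least $I(F)$, which proves (a).

For (b), use $\phi_{\rm aff}$. By (12), $h$ and $J$ can be chosen so that the squared expression is at most $a_r\{1+4M(M-1)/(4r+1)\}+1/\nu$ for all $M\le\nu$. The rest of the argument is unchanged. ∎

## Appendix 3

### *Proof of Theorem 2*

#### 1. *A family of error distributions*

Call a distribution *regular* if it is the law of $V+\tau N$, where $\tau>0$, $V$ is bounded with mean zero, and $N$ is an independent standard normal variable. Its log density is a quadratic plus the cumulant generating function of a bounded variable. Its second and third derivatives are therefore bounded.

There are regular distributions that converge weakly to $F$, have bounded fourth moments, and satisfy $\limsup I\le I(F)$. To see this, let $V_j$ be $\epsilon1(|\epsilon|\le j)$ minus its mean. Fix $\tau$, and let $\varphi_\tau$ be the density of $\tau N$. The density $q_j$ of $V_j+\tau N$ and its derivative converge pointwise to those of $\epsilon+\tau N$. Also

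$$q_j'(y)^2/q_j(y)\le\tau^{-4}E\{(y-V_j)^2\varphi_\tau(y-V_j)\}.$$

The right side converges pointwise, and it and its limit both integrate to $\tau^{-2}$. Generalized dominated convergence gives $I(V_j+\tau N)\to I(\epsilon+\tau N)$. Convolution does not increase Fisher information, so the limit is at most $I(F)$. Now let $\tau\to0$ slowly.

Fix a regular density $f_0$. For $|t|\le t_0$, with $t_0$ small, define

$$f_t(y)\propto f_0(y)\exp\{a(t)y+ty^2\},\qquad a'(t)=-2m_t,\qquad a(0)=0,$$

where $m_t$ is the mean of $f_t$. The mean is a smooth function of $(a,t)$, so this differential equation has a solution near zero.

Let $F_t$ be the law of $f_t$ centred at its mean, with variance $\sigma_t^2$. Its moments and Fisher information are continuous in $t$, and its log density has bounded second and third derivatives. Direct differentiation gives

$$\partial_t\log f_t(y)=(y-m_t)^2-\sigma_t^2,\qquad d\sigma_t^2/dt=var_t(\epsilon^2). \tag{18}$$

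#### 2. *The prior*

Let $v=\min_{|t|\le t_0}1/I(F_t)$, and define $K$ and $\rho$ by (6). Fix $h$ and $J$, and now take $B=\lfloor hK\rfloor$. The first two relations in (14) still hold.

Fix a finitely supported prior $(\pi_\mu)$ on $\Theta$, and let $A_\pi$ be its Bayes risk in (7). Draw $\mu$ from this prior, draw independent signs $\eta_{bk}$, and put

$$g_0=\sum_{b=1}^B\sum_{k=1}^J\eta_{bk}(\rho\mu_k/B)^{1/2}\tilde e_{bk}. \tag{19}$$

The boundary conditions on $\tilde e_k$ make $g_0^{(r-1)}$ absolutely continuous, and

$$\int(g_0^{(r)})^2=\rho B^{2r}\sum_k\lambda_k\mu_k\le L^2.$$

Thus $g_0\in\mathcal G_1$. The total variation of $g_0^2$ is $O(B\rho)=o(1)$, so

$$\sup|g_0|=O(\rho^{1/2}),\qquad \sum_ig_0(x_i)^2=n\rho T(\mu)+o(1). \tag{20}$$

Independently, draw $t$ from the density $q(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$. Its Fisher information is $\pi^2/t_0^2$. Generate the data with mean function $m_t+g_0$ and error distribution $F_t$.

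#### 3. *Reduction to estimating $T(\mu)$*

We may truncate $\tilde\sigma^2$ to $[0,\max_t\sigma_t^2]$, since this does not increase its risk. In this subsection, expectations include the prior. Put

$$H=\frac1n\sum_i(\epsilon_i^2-\sigma_t^2)+\frac{q'(t)}{nq(t)},\qquad \bar V=E\,var_t(\epsilon^2).$$

By (18), $nH$ is the derivative in $t$ of the log joint density of $t$ and $\mathbf y$, given $g_0$. Integration by parts gives $E\{(\tilde\sigma^2-\sigma_t^2)H\}=\bar V/n$. Also $EH^2=\bar V/n+\pi^2/(nt_0)^2$. The average excess risk is therefore exactly

$$E(\tilde\sigma^2-\sigma_t^2)^2-\bar V/n=E(\tilde\sigma^2-\sigma_t^2-H)^2-\pi^2/(nt_0)^2. \tag{21}$$

Define $\hat T=\rho^{-1}\{n^{-1}\sum_i(y_i-m_t)^2-\tilde\sigma^2\}$, a function of $t$ and the data. Then

$$\tilde\sigma^2-\sigma_t^2-H=-\rho\hat T+\frac1n\sum_ig_0(x_i)^2+\frac2n\sum_ig_0(x_i)\epsilon_i-\frac{q'(t)}{nq(t)}.$$

The last two terms have $L^2$ norms $O\{(\rho/n)^{1/2}\}$ and $O(1/n)$, both $o(\rho)$. By (20), the right side equals $\rho\{T(\mu)-\hat T\}$ up to $o(\rho)$ in $L^2$.

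**Lemma 6.** *For each fixed $t$, the Bayes risk for estimating $T(\mu)$ from $\mathbf y$ has limit inferior at least $A_\pi$.*

*Proof.* Subtract $m_t$ from the data. Let $f$ be the density of $F_t$, and put $\psi=-f'/f$ and $I=I(F_t)$. The derivatives $\psi'$ and $\psi''$ are bounded, $\psi(\epsilon)$ has moments of all orders, and $E\psi'(\epsilon)=I$.

Write $g_i=g_0(x_i)$. The likelihood ratio of $g_0$ against zero is $\tilde\Lambda e^{R}$, where

$$\log\tilde\Lambda=\sum_ig_i\psi(y_i)-\frac I2\sum_ig_i^2,\qquad R=-\frac12\sum_ig_i^2\{\psi'(y_i)-I\}+O\Big(\sum_i|g_i|^3\Big).$$

Here $\sum_i|g_i|^3=O(n\rho^{3/2})\to0$ and $\sum_ig_i^4\to0$, because $r\ge1$. Under $g_0$, replacing $\psi'(y_i)$ by $\psi'(\epsilon_i)$ changes only the last term of $R$. The main term is then a sum of bounded independent centred variables. Hoeffding's lemma gives $E_{g_0}e^{cR}\to1$ for each fixed $c$. Consequently, uniformly in $g_0$,

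$$E_0|\tilde\Lambda e^R-\tilde\Lambda|=E_{g_0}|1-e^{-R}|\to0.$$

Let $\Lambda_\mu$ be the likelihood ratio averaged over the signs. Put $\alpha_k^2=n\rho\mu_k/B=O(B^{-1/2})$ and $X_{bk}=n^{-1/2}\sum_i\tilde e_{bk}(x_i)\psi(y_i)$. By (20), under $g_0=0$ the ratio $\Lambda_\mu$ differs by $o_p(1)$ from

$$\exp\Big[\sum_{b,k}\{\log\cosh(\alpha_kX_{bk})-I\alpha_k^2/2\}+o(1)\Big]. \tag{22}$$

The vectors $(X_{b1},\ldots,X_{bJ})$ are independent over $b$. They have bounded moments of every order, by Rosenthal's inequality. Their covariance matrices are $I\,\mathbf I_J+O(B/n)$, and their fourth cumulants are $O(B/n)$.

Put $h_t=h/(vI)^2$, so that $h_t\ge h$. By (6), $n^2\rho^2I^2/(2B)\to1/h_t$. Lyapunov's theorem and $B\rho\to0$ show that

$$\Big\{\frac{n\rho}{2B}\sum_b(X_{bk}^2-I)\Big\}_{k\le J}\to Y/h_t\quad\text{in distribution},\qquad Y\sim N(0,h_t\mathbf I_J).$$

Moreover, $\sum_b\alpha_k^4X_{bk}^4/12\to\mu_k^2/(2h_t)$ and $\sum_b\alpha_k^6X_{bk}^6\to0$ in probability. Substitute $\log\cosh x=x^2/2-x^4/12+O(x^6)$ in (22). Jointly over the support of the prior,

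$$\Lambda_\mu\to\exp\{(\mu^TY-|\mu|^2/2)/h_t\}\quad\text{in distribution}.$$

These are the likelihood ratios of (7) with noise variance $h_t$. The Bayes risk equals

$$\frac12\sum_{\mu,\mu'}\pi_\mu\pi_{\mu'}\{T(\mu)-T(\mu')\}^2\,E_0\Big(\frac{\Lambda_\mu\Lambda_{\mu'}}{\sum_{\mu''}\pi_{\mu''}\Lambda_{\mu''}}\Big).$$

The integrand is nonnegative and continuous in the likelihood ratios. By Fatou's lemma, the limit inferior is at least the normal Bayes risk at variance $h_t$. This is at least $A_\pi$, since $h_t\ge h$. ∎

#### 4. *Completion of the proof*

Apply Fatou's lemma in $t$, and use Lemma 6 in (21). With the supremum taken over the support of the prior,

$$\liminf_{n\to\infty}n^\gamma\sup\Delta_n(\tilde\sigma^2;m_t+g_0,F_t)\ge A_\pi\,\kappa\,v^\gamma. \tag{23}$$

In (7), rules with values in the range of $T$ have equicontinuous risk functions on the compact set $\Theta$. For a finite parameter set, the minimax risk is the supremum of the Bayes risks (Ferguson 1967, Section 2.9). Hence $A_\pi$ can be made arbitrarily close to $A(h,J)$, and so to $A_r$ by the choice of $h$ and $J$.

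Choose $f_0$ from the approximating distributions above and $t_0$ small. All the $F_t$ are then as close to $F$ as we wish, with fourth moments bounded by a constant depending only on $F$. We can also make $v$ exceed $1/I(F)-\delta$ for any given $\delta>0$, and $|m_t+g_0|\le1$ for large $n$. A diagonal argument in (23) gives the required sequence.

For the last assertion, take $h=J=1$ and put equal masses on $\mu_1=0$ and $\mu_1=(\lambda_1\sup e_1^2)^{-1}$. Both points lie in $\Theta$, and (19) gives $|g_0^{(r)}|\le L$. The corresponding $A_\pi$ is positive and depends only on $r$. ∎

## Appendix 4

### *Proof of Theorem 3*

We may take $\mathbf D=(d_{ij})$ symmetric. Since $tr(\mathbf D)=1$,

$$\Delta_n=s^2+(c+\mathbf g^T\mathbf D\mathbf g)^2+4\sigma^2|\mathbf D\mathbf g|^2+4E(\epsilon^3)\sum_id_{ii}(\mathbf D\mathbf g)_i,$$

where

$$s^2=var(\epsilon^2)\sum_i(d_{ii}-1/n)^2+2\sigma^4\sum_{i\ne j}d_{ij}^2.$$

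Fix $h$, and use (19) with $v=\sigma^2$ and $\mu=\mu^*$ from Appendix 1. Let $\mathbf C=E(\mathbf g\mathbf g^T)$. The term in $E(\epsilon^3)$ averages to zero over the signs. Comparing this prior with $g=0$ shows that the maximal excess risk is at least $s^2+\{tr(\mathbf D\mathbf C)\}^2/4$.

By (19), (20) and (6),

$$tr(\mathbf C)/n\sim\rho T_*,\qquad \max_iC_{ii}=O(\rho),\qquad \sum_{i,j}C_{ij}^2\sim n^2\rho^2|\mu^*|^2/B\to2\sigma^4D_*^2.$$

Decompose

$$tr(\mathbf D\mathbf C)=tr(\mathbf C)/n+\sum_i(d_{ii}-1/n)C_{ii}+\sum_{i\ne j}d_{ij}C_{ij}.$$

By the Cauchy–Schwarz inequality, the middle term is $O(s\rho n^{1/2})=o(s)$, and the last is at most $s\{D_*+o(1)\}$ in absolute value. For $x,D\ge0$, the minimum of $s^2+(x-sD)_+^2/4$ over $s\ge0$ is $x^2/(D^2+4)$. The maximal excess risk is therefore at least

$$\rho^2\{T_*^2/(D_*^2+4)+o(1)\}.$$

Since $n^\gamma\rho^2=\kappa\sigma^{2\gamma}$, letting $h\to0$ and using (13) completes the proof. ∎
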